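\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Est}{\mathrm{Est}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\title{On Nesting Monte Carlo Estimators without Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested expectations of any fixed depth can be estimated at nearly the ordinary
Monte Carlo rate when the functions linking successive levels are Lipschitz.
This leaves out the thresholds and choices that arise whenever agents reason
about other agents. We determine the cost of nesting with no continuity
assumption on the links. A short recursion converts their local moduli of
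continuity into an error for each sample budget. A single adaptive estimator,
which is not told the moduli, attains this error and certifies it with a
confidence interval. No estimator does better over the problems that share those
moduli, up to logarithmic factors in the budget and constant rescalings of the
error and the moduli. For thresholds nested to depth $D$, it follows that the
usual margin condition gives an optimal cost of
$\tilde\Theta(\varepsilon^{-2^D})$ for accuracy $\varepsilon$. Yet for every
simulator and almost every choice of thresholds, the cost is
$\tilde O(\varepsilon^{-2})$. Under a conditional margin condition, the optimal
cost is $\tilde\Theta(\varepsilon^{-2})$ with adaptive sampling and
$\tilde\Theta(\varepsilon^{-(D+2)})$ without it. We apply these results to
general-sum games, the iterated bootstrap, and nested inference.
\end{abstract}

\section{Introduction}

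Monte Carlo (MC) estimation comes with a guarantee that asks very little of the
integrand: $T$ samples give a mean squared error (MSE) of $O(1/T)$, however
discontinuous the integrand may be. Much less is known for \emph{nested}
expectations, where the integrand applies a \emph{link} function to a further
intractable expectation. \citet{r18} formulated such problems for an arbitrary
depth $D$. They showed that nested Monte Carlo (NMC) has MSE $O(T^{-1/(D+1)})$
for Lipschitz links and $O(T^{-2/(D+2)})$ for smooth ones, and they asked how
little continuity is really needed. Multilevel methods have since removed the
dependence of these exponents on $D$, but under the same kind of global
regularity \citep{syed23}.

Many of the problems that call for nesting lack this regularity. A clinician who
treats a patient when the chance of success is high enough contributes a step
function \citep{r18}. Agents who anticipate one another's choices
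\citep{stuhl14} contribute a decision at every level. The iterated bootstrap
\citep{beran88} repeatedly compares probabilities, and nested inference
\citep{r18b} divides by an evidence that may be small.

We determine the cost of nesting for all such links at once. Let $\omega_k(r)$
measure how much the $k$th link can vary when its input is within $r$ of the
true inner expectation. This quantity is random, as it depends on the outer
samples. We show that the best error $e_k(n)$ achievable at depth $k$ with about
$4^n$ samples is governed by
\begin{equation}\label{eq:informal}
e_k(n)=\max\Big\{\tfrac12\,e_k(n-1),\;
\E\big[\omega_k(e_{k+1}(n))\,\big|\,\text{outer samples}\big]\Big\}.
\end{equation}
The first term says that quadrupling the budget can at best halve the error. The
second is the error passed up from the level below. It is evaluated at the
\emph{same} $n$, as though every inner problem had the whole budget to itself.
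Theorem~\ref{the:upper} gives an estimator that attains \eqref{eq:informal} on
every problem. Theorem~\ref{the:lower} gives the corresponding minimax lower
bound for every joint law of the moduli.

Finding an optimal rate is thereby reduced to solving a recursion.
Table~\ref{tab:rates} shows the outcome for thresholds. The margin condition that
gives the MC rate at depth one gives a cost of $\varepsilon^{-2^D}$ at depth $D$,
whatever the estimator. On the other hand, such problems are exceptional, since
almost any shift of the thresholds restores the MC rate. The exponent $2/(D+2)$
of \citet{r18} also reappears, now as the exact limit for estimators that fix
their sample allocation in advance.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Assumption & MSE after $T$ samples & Result\\
\midrule
None & no consistent estimator at $D=2$ & Theorem~\ref{the:consistent}\\
None, for almost all thresholds & $\tilde O(T^{-1})$ & Theorem~\ref{the:generic}\\
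Conditional margin & $\tilde\Theta(T^{-1})$ & Theorem~\ref{the:conditional}\\
Conditional margin, non-adaptive sampling & $\tilde\Theta(T^{-2/(D+2)})$ & Theorem~\ref{the:conditional}\\
Unconditional margin & $\tilde\Theta(T^{-2^{1-D}})$ & Theorem~\ref{the:critical}\\
\bottomrule
\end{tabular}
\caption{Thresholds nested to depth $D$. Entries with $\tilde\Theta$ are minimax rates.}
\label{tab:rates}
\end{table}

\subsection{Related Work}

Building on multilevel MC \citep{giles08}, \citet{syed23} reach cost
$O(\varepsilon^{-2})$ at any fixed depth for links with bounded second
derivatives, and nearly this cost for Lipschitz links. \citet{sun26} derandomize
their scheme and give a quantum version. \citet{beck20} also treat iterated
Lipschitz nestings. Instance-dependent bounds are known in planning, where the
link is a maximum \citep{grill16}. We do not improve on these results in their
own settings.

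The closest work concerns a single discontinuity. For one nested threshold
\citep{gordy10}, the idea of spending more samples near the threshold is due to
\citet{broadie11}. It was combined with multilevel MC by \citet{giles19} and
\citet{hajiali22}, who obtain nearly the MC rate under a margin condition.
\citet{elfverson16} refine selectively using guaranteed error bounds, and
\citet{giles23} handle one threshold placed outside one Lipschitz link.
Adaptivity is also the subject of a recent preprint \citep{curv26}. We know of
no earlier optimal rates for discontinuities at several levels, and of no
matching bounds for arbitrary links.

Several of our tools are borrowed. Passing unequal precisions down a tree appears
in \citet{andoni10}, and resampling a shrinking population across levels appears
in \citet{beskos17}. Our estimator resamples in proportion to the width of a
confidence interval, which is what lets it work without regularity assumptions.
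The lower bound uses the broadcast process of \citet{evans00}, along with the
fact that conditioning cannot strengthen influences along a tree
\citep{berger05}. Describing minimax rates through moduli of continuity goes back
to \citet{donoho91}.

\section{Problem Formulation}

We use the repeated nesting of \citet{r18}, allowing vector values. A
\emph{history} at depth $k$ is $h=y^{(0:k-1)}$, and the root is the empty
history. A \emph{child} of $h$ is $u=(h,y^{(k)})$ with
$y^{(k)}\sim p(\cdot\,|\,h)$. We write $\E_h$ and $\Prob_h$ for expectation and
probability over this draw. The target is $\gamma_0$, where
\begin{equation}
\gamma_D(h)=\E_h[f_D(u)],\qquad
\gamma_k(h)=\E_h\big[f_k(u,\gamma_{k+1}(u))\big]\quad(0\le k<D).
\end{equation}
Here $f_D(u)\in\real^d$, and the links $f_k(u,\cdot)$ map $[-1,1]^d$ to
$\real^d$. Let $\norm\cdot$ be the maximum norm. Set
$F_k(u)=\sup_x\norm{f_k(u,x)}$ and $F_D(u)=\norm{f_D(u)}$. Apart from
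measurability of the functions and suprema that appear, our only standing
assumption is
\begin{equation}\label{eq:moment}
\E_h[F_k(u)^2]\le1\qquad\text{for all $k$ and $h$.}
\end{equation}
It ensures that $\gamma_k\in[-1,1]^d$. The value $1$ is a normalization: any
known bound, even one depending on $h$, can be absorbed by rescaling $\gamma_k$.
We call a problem \emph{bounded} if $F_k\le1$ for all $k$.

An estimator knows the $f_k$ but not $p$. At unit cost it may draw a child of the
root or of any history it has already drawn. It is \emph{non-adaptive} if the
shape of the resulting tree is chosen, possibly at random, before any sample is
seen. NMC and the classical estimators of \citet{syed23} and \citet{sun26} are
non-adaptive. Throughout, $\tilde O$ and $\tilde\Theta$ hide logarithmic factors,
with $D$ and $d$ fixed.

Let $B(x,r)=\{x'\in[-1,1]^d:\norm{x'-x}\le r\}$. The \emph{local modulus} of the
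$k$th link is
\begin{equation}
\omega_k(u,r)=\tfrac12\diam f_k\big(u,B(\gamma_{k+1}(u),r)\big)\le F_k(u).
\end{equation}
The estimator cannot compute it, because $\gamma_{k+1}$ is unknown. A
$K$-Lipschitz link has $\omega_k(u,r)\le Kr$. A \emph{threshold problem} is a
bounded problem with $d=1$ in which each $f_k(u,\cdot)$ is a step function with
a single step, at some $c_k(u)\in\real$. Its \emph{margins} are
$M_k(u)=|\gamma_{k+1}(u)-c_k(u)|$, and $\omega_k(u,r)\le\ind(r\ge M_k(u))$. A
constant link counts as a threshold with $c_k(u)=-2$, and so has margin at
least $1$.

A \emph{profile} $w$ consists of laws $p(\cdot\,|\,h)$ and functions
$w_k(u,r)\ge0$, $k<D$, that are nondecreasing in $r$ and satisfy
$\E_h[\sup_r w_k(u,r)^2]\le1$. Every problem has its own profile $w=\omega$.
Given a profile and $\lambda>0$, define $e^{(\lambda)}_k(h,0)=1$,
$e^{(\lambda)}_D(h,n)=2^{-n}$, and
\begin{equation}\label{eq:rec}
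e^{(\lambda)}_k(h,n)=\max\Big\{\tfrac12e^{(\lambda)}_k(h,n-1),\;
\E_h\big[w_k\big(u,\lambda e^{(\lambda)}_{k+1}(u,n)\big)\big]\Big\}.
\end{equation}
We write $e^{(\lambda)}(n)$ for the value at the root and drop $\lambda$ when it
is fixed. Let $G_k(h,n)$ be the expectation in \eqref{eq:rec}, with the
conventions $G_k(h,0)=1$ for all $k$ and $G_D(h,n)=0$ for $n\ge1$. Unrolling
gives
\begin{equation}\label{eq:unroll}
e_k(h,n)=\max_{0\le j\le n}2^{j-n}G_k(h,j).
\end{equation}
If $e_{k+1}$ is nonincreasing in $n$ then so is $G_k$, and then
$G_k(h,n)\le G_k(h,n-1)\le e_k(h,n-1)$. By backward induction on $k$,
\begin{equation}\label{eq:mono}
2^{-n}\le 2^{j-n}e_k(h,j)\le e_k(h,n)\le e_k(h,j)\le1\qquad(0\le j\le n).
\end{equation}

\section{Convergence of Adaptive Nested Monte Carlo}

We start with the intuition for \eqref{eq:unroll}. Suppose that $4^j$ samples
locate $\gamma_{k+1}(u)$ to within $e_{k+1}(u,j)$. The link value at $u$ is then
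confined to an interval, and these intervals have average size about $G_k(h,j)$.
There is no need to refine all of them. If we pick $N$ children with probability
proportional to their interval sizes and continue with those alone, we introduce
a sampling error of about $G_k(h,j)/\sqrt N$. A budget of $4^n$ allows
$N\approx4^{n-j}$, which gives the $j$th term of \eqref{eq:unroll}.

The procedure $\Est_k(h,n)$ below does this for each $j$ in turn. It returns an
estimate of $\gamma_k(h)$ and a confidence radius. It depends on a positive
integer $\Lambda$ that is shared by all recursive calls. For $n\ge1$, let
\[
N_j=512\,\Lambda n^2\,4^{n-j},\qquad \beta_j=\frac{2^{j-n}}{16n}.
\]
\begin{enumerate}
\item Draw $N_0$ children $u$ of $h$ and discard those with $F_k(u)>2^{n+3}$. If
$k=D$, return the projection of $N_0^{-1}\sum f_D(u)$ onto $[-1,1]^d$, with
radius $2^{-n}$. Otherwise, make each remaining child a particle with weight
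$a=1/N_0$, center $c=0$, and radius $\rho=F_k(u)$. Set $S=0$ and $W_0=\sum a\rho$.
\item For $j=1,\dots,n$:
\begin{enumerate}
\item \emph{Resample.} Replace the population by $N_j$ independent draws from it,
made with probabilities $a\rho/W_{j-1}$. Give each new particle the weight
$a=W_{j-1}/(N_j\rho)$. If $W_{j-1}=0$, the new population is empty.
\item \emph{Refine.} For each particle, make a fresh call
$(x,r)=\Est_{k+1}(u,j)$. Let $c'$ and $\rho'$ be the center and radius of a
smallest cube containing $f_k(u,B(x,r))$. If $\rho'<\rho$, add $a(c'-c)$ to $S$
and replace $(c,\rho)$ by $(c',\rho')$.
\item Set $W_j=\sum a\rho$.
\end{enumerate}
\item Return the projection of $S$ onto $[-1,1]^d$, with radius
$W_n+2^{-n-2}+\sum_{j=1}^n\beta_jW_{j-1}$.
\end{enumerate}
The links enter only through their ranges on cubes, and the number of these range
evaluations is at most a constant multiple of the number of samples. For a
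threshold, each takes two comparisons.

\begin{theorem}\label{the:upper}
Let $n\ge1$ and $\delta\in(0,1)$. Let $\Lambda$ be the least positive integer
such that
\[
2(n+1)(d+n+1)\,T\exp(-\Lambda)\le\delta,\qquad\text{where}\quad
T=4^n(1024\,\Lambda n^3)^{D+1},
\]
so that $\Lambda=O(n+\log(d/\delta))$ for fixed $D$. On every problem satisfying
\eqref{eq:moment}, the call $(\hat\gamma,\hat r)=\Est_0(\emptyset,n)$ draws at
most $T$ samples, and with probability at least $1-\delta$,
\[
\norm{\hat\gamma-\gamma_0}\le\hat r\le2\,e^{(4)}(n),
\]
where $e^{(4)}$ is computed from the problem's own profile.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

We refer to this estimator with $\delta=4^{-n}$ as \emph{adaptive NMC}. Its cost
is $O(4^nn^{4D+4})$. Its error never exceeds $2$, so its MSE is at most
$4e^{(4)}(n)^2+4\delta\le8e^{(4)}(n)^2$.

\subsection{A Matching Lower Bound}

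We next show that the recursion describes the problem and not merely our
estimator. Given a profile $w$, let $\mathcal C(w)$ be the class of problems that
are at least as continuous as $w$ prescribes. Precisely, these are the problems
satisfying \eqref{eq:moment} whose variables are pairs $(y^{(k)},\xi^{(k)})$ such
that
\begin{itemize}
\item given the whole past, $y^{(k)}$ has the law $p(\cdot\,|\,y^{(0:k-1)})$ of
the profile, and
\item the $k$th local modulus is everywhere at most $w_k(y^{(0:k)},r)$.
\end{itemize}

\begin{theorem}\label{the:lower}
Let $w$ be any profile and $n\ge3$. For every estimator that draws at most
$4^{n-3}$ samples, even one designed with knowledge of $w$, there is a problem in
$\mathcal C(w)$ with $d=1$ on which
\[
\Prob\big(|\hat\gamma-\gamma_0|\ge e^{(1)}(n)\big)\ge\tfrac13 .
\]
In this problem $|f_D|=1$, and each link $f_k(u,x)$ is either a constant $\pm1$
or equal to $w_k(y^{(0:k)},|\gamma_{k+1}(u)|)\sgn(x)$.
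\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The recursion \eqref{eq:rec} is monotone in the moduli. Hence the minimax MSE
$\mathcal R_w(T)$ over $\mathcal C(w)$, with $d$ fixed, satisfies
\begin{equation}\label{eq:main}
\mathcal R_w(4^{n-3})\ge\tfrac13\,e^{(1)}(n)^2,\qquad
\mathcal R_w(C\,4^nn^{4D+4})\le8\,e^{(4)}(n)^2
\end{equation}
for every profile, where $C$ depends only on $D$ and $d$. Moreover, $e^{(4)}$ is
simply $e^{(1)}$ for the profile $w_k(u,4r)$. Up to constants and logarithmic
factors in the budget, the guarantee that adaptive NMC gives on a problem
therefore cannot be improved over the problems whose moduli are at most
$\omega_k(u,4r)$. This is a minimax statement about a class, and an individual
problem may be easier. The factor $4$ affects none of the exponents in
Section~\ref{sec:special}.

\subsection{Continuity Requirements for Consistency}

For convergence alone, it is enough that the links be continuous at the one point
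where they are used. Some such condition is needed, even for thresholds.

\begin{theorem}\label{the:consistent}
(a) Suppose that, for each $k<D$ and almost every $u$, the link $f_k(u,\cdot)$ is
continuous at $\gamma_{k+1}(u)$. Then adaptive NMC satisfies
$\hat\gamma\to\gamma_0$ and $\hat r\to0$ almost surely as $n\to\infty$.

(b) There are fixed threshold links of depth $2$ for which no sequence of
estimators, the $T$th drawing at most $T$ samples, converges in probability to
$\gamma_0$ for every $p$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:consistent}.\end{proof}

Part (a) may be compared with Theorem~2 of \citet{r18}, which treats one level of
nesting under an ``expected continuity'' hypothesis, using a schedule that
depends on the problem. Here the depth is arbitrary and the schedule is universal.

\section{Special Cases}\label{sec:special}

We now solve the recursion in three settings.

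\subsection{Generic Links}

Suppose that the $k$th link depends on a parameter $\theta_k$, such as the
position of a threshold, while $p$ and $f_D$ are fixed and \eqref{eq:moment}
holds for all parameter values. Suppose also that there are probability measures
$\nu_k$ with
\begin{equation}\label{eq:generic}
\int\tfrac12\diam f^{\theta_k}_k\big(u,B(x,r)\big)\,\nu_k(d\theta_k)\le Kr
\qquad\text{for all $k<D$, $u$, $x\in[-1,1]^d$, and $r>0$.}
\end{equation}
Unlike a margin condition, this involves only the links and can be checked
directly.

\begin{theorem}\label{the:generic}
Let $\nu=\nu_0\times\dots\times\nu_{D-1}$. Under \eqref{eq:generic}, for every
$p$,
\[
\int e^{(4)}(n)\,d\nu\le2^{-n}(1+4Kn)^D .
\]
For $\nu$-almost every $\theta$, adaptive NMC has MSE $\tilde O(1/T)$, with a
constant depending on the problem.
\end{theorem}
\begin{proof}See Appendix~\ref{app:generic}.\end{proof}

For example, let $d=1$ and $f_k^{\theta_k}(u,x)=g_k(u,x-\theta_k)$, where
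$|g_k|\le1$ and $g_k(u,\cdot)$ has total variation at most $K$. If $v(t)$ is its
variation on $(-\infty,t]$, then its oscillation on $[t-r,t+r]$ is at most
$v(t+r)-v(t-r)$. This integrates over $t$ to at most $2Kr$, so
\eqref{eq:generic} holds with $\nu_k$ uniform on any unit interval. Thus
\emph{for every simulator, links of bounded variation admit the MC rate, up to
logarithms, for Lebesgue-almost every shift}. One shift per level suffices.

\subsection{Conditional Margins}

Next, assume that the links are Lipschitz in conditional mean:
\begin{equation}\label{eq:conditional}
\E_h[\omega_k(u,r)]\le Kr\qquad\text{for all $k<D$, $h$, and $r>0$.}
\end{equation}
For threshold problems, this follows from the conditional margin condition
$\Prob_h(M_k\le r)\le Kr$.

\begin{theorem}\label{the:conditional}
Fix $K\ge1$. Over bounded problems satisfying \eqref{eq:conditional}, the minimax
MSE is $\tilde\Theta(1/T)$, and adaptive NMC attains it. For non-adaptive
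estimators with expected cost at most $T$, the minimax MSE is
$\tilde\Theta(T^{-2/(D+2)})$. Both rates are unchanged over threshold problems
with $\Prob_h(M_k\le r)\le Kr$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:conditional}.\end{proof}

Adaptivity therefore saves a factor of $\varepsilon^{-D}$. No choice of levels,
antithetic coupling, or debiasing can replace it.

\subsection{Unconditional Margins and the Critical Depth}

Regularity is more often assumed under the joint law than uniformly over
histories. Let $L_k(u)=\sup_{r>0}\omega_k(u,r)/r$ be the Lipschitz constant of the
link at the true inner value, and assume
\begin{equation}\label{eq:tail}
\Prob(L_k>t)\le Kt^{-\alpha}\qquad\text{for all $k<D$ and $t>0$.}
\end{equation}
For thresholds we have $L_k\le1/M_k$, so this follows from
$\Prob(M_k\le r)\le Kr^\alpha$.

\begin{theorem}\label{the:critical}
Fix $\alpha>0$ and $K\ge1$, and let $q=\lfloor\alpha\rfloor+1$. Over bounded
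problems satisfying \eqref{eq:tail}, the minimax MSE is
$\tilde\Theta(T^{-\kappa})$, where
\[
\kappa=\begin{cases}
1, & D\le\alpha,\\[2pt]
\dfrac{\alpha}{q}\Big(\dfrac{\alpha}{\alpha+1}\Big)^{D-q}, & D>\alpha.
\end{cases}
\]
Adaptive NMC attains this rate without knowing $\alpha$ or $K$. The rate is
unchanged over threshold problems with $\Prob(M_k\le r)\le Kr^\alpha$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:critical}.\end{proof}

Nesting is thus free, up to logarithms, until the depth passes $\alpha$. After
that, the exponent decays geometrically. The case $\alpha=1$ is the margin
condition implied by a bounded density, and it gives $\kappa=2^{1-D}$. Accuracy
$\varepsilon$ then costs $\varepsilon^{-2}$ at depth one, in agreement with
\citet{giles19}, but $\varepsilon^{-4}$ at depth two and $\varepsilon^{-8}$ at
depth three.

\section{Applications}

\subsection{Agents Reasoning about Agents}

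Consider a game of perfect information with a fixed number of players and $D$
stages. At each stage nature moves, and then some player picks one of $A$
actions. After a last move of nature, each player receives a payoff in $[-1,1]$.
Action $a$ at stage $k$ also pays its mover $\theta_{k,a}\in[-1,1]$. Nature is
available only through a simulator. Sparse sampling finds approximate equilibria
of such games \citep{kearns00}. In a general-sum game, however, their payoffs can
be far from those of backward induction, because a choice that barely matters to
one player may matter greatly to another.

\emph{For every such game and Lebesgue-almost every $\theta$, adaptive NMC
estimates the backward-induction payoffs with MSE $\tilde O(1/T)$.} To see this,
let $y^{(0)}$ be nature's first move. For $k\ge1$, let $y^{(k)}$ consist of a
uniformly drawn action for stage $k-1$ and nature's response. Let
$\gamma_{k+1}(u)$ list the expected continuation payoffs of all players after
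each action at stage $k$. The link $f_k$ selects the mover's best action, breaking
ties by index, and forms the resulting payoff vector. For $k\ge1$ it writes $A$
times this vector in the block of the action recorded in $y^{(k)}$, with zeros
elsewhere, and $f_D$ does the same with the final payoffs. Rescaling by constants
depending on $A$ and $D$ makes the problem bounded.

On $B(x,r)$, the selected action is constant unless two of the mover's options
are within $O(r)$ of a tie at $x$. For uniform $\theta_k$, that event has
probability $O(r)$. Outside it, the link is affine with bounded slope. Hence
\eqref{eq:generic} holds and Theorem~\ref{the:generic} applies.

\subsection{The Iterated Bootstrap}

Let $z^*$ be a bootstrap sample drawn from a dataset $z$, and let $t$ be a test
statistic. The iterated $p$-values of \citet{beran88} are
\[
p_0(z)=\Prob\big(t(z^*)\ge t(z)\,|\,z\big),\qquad
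p_{i+1}(z)=\Prob\big(p_i(z^*)\le p_i(z)\,|\,z\big).
\]
Computing $p_D$ is a threshold problem. At depth $k\ge1$ the history carries a
pair $(z,z^*)$, and $\gamma_k=(p_{D-k}(z)-p_{D-k}(z^*))/2$. A child uses a fair
sign $s$ to select one member of the pair, and pairs it with a fresh resample of
itself. The link is $s\ind(x\ge0)$. At depth $D$ the indicator compares the
statistics instead, and at the root the observed data are selected with $s=1$.

Suppose that each $p_i(z^*)$ has a conditional density bounded uniformly in $z$,
as can happen in a parametric bootstrap. Then \eqref{eq:conditional} holds, and
$\tilde O(\varepsilon^{-2})$ resamples give accuracy $\varepsilon$ for any fixed
number of iterations. The reported confidence interval remains valid if this
assumption fails.

\subsection{Nested Inference}

Suppose that each query in a probabilistic program has a likelihood weight in
$[0,1]$ and an output in $[-1,1]$, both uniformly Lipschitz in the posterior mean
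of an inner query. That mean is a ratio of two coordinates of $\gamma_{k+1}$,
whose denominator is the inner evidence $Z_{k+1}$. After clipping the ratio to
$[-1,1]$, an error of $r$ in both coordinates changes it by at most
$4r/Z_{k+1}$. Hence $L_k=O(1/Z_{k+1})$. By Theorem~\ref{the:critical}, the MSE at
depth $D$ is $\tilde O(1/T)$ whenever $\E[Z_k^{-D}]<\infty$ at every level. No
uniform lower bound on the evidence is needed.

\section{Conclusions}

We have shown that a single recursion in the local moduli of the links governs the
minimax cost of nested expectations, and that one estimator attains this cost
without being told the moduli. Discontinuities are generically harmless. In the
worst case, however, they make the exponent decay geometrically with depth under
the very condition that suffices at depth one. Our results are theoretical and
concern fixed depth. They require a known conditional second-moment bound, and we
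have neither optimized the logarithmic factors nor tested the estimator
numerically.

\appendix

\section{Proof of Theorem~\ref{the:upper} -- Upper Bound}\label{app:upper}

Fix $\Lambda$ and take $\lambda=4$. Say that a call $\Est_k(h,n)$ \emph{succeeds}
if its output $(x,r)$ satisfies $\norm{x-\gamma_k(h)}\le r\le2e_k(h,n)$.

\paragraph{Cost.} A call draws at most $C_k(n)$ samples, where $C_D(n)=N_0$ and
\[
C_k(n)=N_0+\sum_{j=1}^nN_jC_{k+1}(j)
=512\Lambda n^24^n\Big(1+\sum_{j=1}^n4^{-j}C_{k+1}(j)\Big).
\]
Backward induction gives $C_k(n)\le4^n(1024\Lambda n^3)^{D-k+1}$.

Put $\pi_n=2(n+1)(d+n+1)\exp(-\Lambda)$. We show by backward induction on $k$
that a call fails with probability at most $\pi_nC_k(n)$, for all $h$ and $n$.
The case $k=0$ is the theorem.

\paragraph{The initial sample.} Let $g$ be a real function with $|g|\le F_k$. By
\eqref{eq:moment}, replacing $g$ by $g\ind(F_k\le2^{n+3})$ changes its mean by at
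most $2^{-n-3}$. The truncated variable has variance at most $1$ and lies within
$2^{n+4}$ of its mean. By Bernstein's inequality, its sample mean deviates by
more than $2^{-n-3}$ with probability at most
\[
2\exp\Big(-\frac{N_04^{-n-3}}{2+4/3}\Big)\le2\exp(-\Lambda).
\]
So, except with this probability,
\begin{equation}\label{eq:initial}
\Big|\frac1{N_0}\sum_{u\text{ kept}}g(u)-\E_h[g(u)]\Big|\le2^{-n-2}.
\end{equation}
Applying this to the $d$ coordinates of $f_D$ settles the case $k=D$.

Now let $k<D$. Abbreviate $e(j)=e_k(h,j)$ and $\phi(u)=f_k(u,\gamma_{k+1}(u))$.
Define
\[
g_0=F_k,\qquad g_i(u)=\omega_k\big(u,4e_{k+1}(u,i)\big)\quad(1\le i\le n).
\]
These are deterministic functions with $0\le g_i\le F_k$ and
$\E_h[g_i]\le e(i)$. We track the following sums over the current population:
\[
Y=S+\sum a\,(\phi(u)-c),\qquad V_i=\sum a\min\{g_i(u),\rho\}\quad(0\le i\le n).
\]
Apply \eqref{eq:initial} to the coordinates of $\phi$ and to each $g_i$. Except
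with probability $2(d+n+1)\exp(-\Lambda)$, after step~1 we have
\begin{equation}\label{eq:start}
\norm{Y-\gamma_k(h)}\le2^{-n-2},\qquad V_i\le e(i)+2^{-n-2}\quad(0\le i\le n).
\end{equation}

\paragraph{Refinement.} Refining a particle leaves $Y$ unchanged and cannot
increase any $V_i$. Suppose that its recursive call in round $j$ succeeds. Then
\[
\gamma_{k+1}(u)\in B(x,r)\subseteq B\big(\gamma_{k+1}(u),4e_{k+1}(u,j)\big).
\]
In the maximum norm, the smallest cube containing a set has radius equal to half
its diameter. Thus $\norm{\phi(u)-c'}\le\rho'\le g_j(u)$. Initially
$\norm{\phi(u)}\le F_k(u)$. As long as all recursive calls succeed, every
particle therefore satisfies
\begin{equation}\label{eq:invariant}
\norm{\phi(u)-c}\le\rho\ \text{ at all times},\qquad
\rho\le g_j(u)\ \text{ at the end of round }j.
\end{equation}

\paragraph{Resampling.} Condition on everything before round $j$, and suppose
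that all recursive calls so far have succeeded. By \eqref{eq:invariant}, each
coordinate of $Y-S$ and each $V_i$ has the form $\sum a\psi$ with
$|\psi|\le\rho$. If $W_{j-1}=0$, such a sum is zero both before and after
resampling. Otherwise it becomes
\[
\frac{W_{j-1}}{N_j}\sum_{\text{new particles}}\frac{\psi}{\rho}.
\]
The summands are independent and lie in $[-1,1]$, and the mean of this expression
is the old value of $\sum a\psi$. By Hoeffding's inequality, the change exceeds
$\beta_jW_{j-1}$ in absolute value with probability at most
$2\exp(-N_j\beta_j^2/2)=2\exp(-\Lambda)$.

\paragraph{The good event.} Consider the event that \eqref{eq:start} holds, all
recursive calls succeed, and in each round $j$ the resampling changes each of the
$d+n+1$ sums by at most $\beta_jW_{j-1}$. We bound its failure probability by
summing over the first requirement to be violated. By the induction hypothesis,
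this gives at most
\[
\pi_n+\sum_{j=1}^nN_j\pi_jC_{k+1}(j)\le\pi_nC_k(n).
\]
It remains to show that the call succeeds on this event. Let
\[
\Delta_i=2^{-n-2}+\sum_{j=1}^i\beta_jW_{j-1},
\]
so that the returned radius is $W_n+\Delta_n$. At the end we have
$\norm{Y-\gamma_k(h)}\le\Delta_n$, and $\norm{Y-S}\le W_n$ by
\eqref{eq:invariant}. Projection onto $[-1,1]^d$ cannot increase the error, so
the error is at most the returned radius.

To bound that radius, note that $W_i=V_i$ at the end of round $i$. This follows
from \eqref{eq:invariant} for $i\ge1$, and from $g_0=F_k$ for $i=0$. Hence
$W_i\le e(i)+\Delta_i$. We claim that
\[
\Delta_i\le\tfrac12e(n)\quad\text{and}\quad W_i\le\tfrac32e(i)\qquad(0\le i\le n).
\]
Suppose that this holds for all indices below $i$. For $1\le j\le i$,
\eqref{eq:mono} gives
\[
\beta_jW_{j-1}\le\frac{2^{j-n}}{16n}\cdot2e(j-1)
=\frac{2^{j-1-n}e(j-1)}{4n}\le\frac{e(n)}{4n}.
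\]
Also $2^{-n-2}\le e(n)/4$. So $\Delta_i\le e(n)/2\le e(i)/2$, which proves the
claim. Taking $i=n$ gives $W_n+\Delta_n\le2e(n)$, as required. \qed

\section{Proof of Theorem~\ref{the:lower} -- Lower Bound}\label{app:lower}

Take $\lambda=1$. We first construct two problems whose simulators have a hidden
state, then show that they are hard to tell apart, and finally remove the hidden
state.

\paragraph{Construction.} We assign a level $\ell(h)\in\{0,\dots,n\}$ to each
history of the profile, starting with level $n$ at the root. If $h$ has depth
$k\le D$, let $j(h)$ be the smallest index attaining the maximum in
\eqref{eq:unroll} for $e_k(h,\ell(h))$. Give all children of $h$ the level
$j(h)$, and set $\eta(h)=2^{j(h)-\ell(h)}$. Then
\begin{equation}\label{eq:eta}
e_k(h,\ell(h))=\eta(h)\,G_k(h,j(h)).
\end{equation}
Children of histories at depth $D$ have level $0$, since $G_D(h,j)=0$ for
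$j\ge1$. Along any path from the root to a history of level $0$, the product of
the $\eta$'s telescopes to $2^{-n}$.

Give the root a sign $\sigma=b\in\{-1,1\}$. Each time a child $u$ of $h$ is
drawn, set $\sigma(u)=\sigma(h)$ with probability $(1+\eta(h))/2$, and
$\sigma(u)=-\sigma(h)$ otherwise, independently of everything else. Signs at
level $0$ are shown to the estimator, and the others are hidden. Define
$f_D(u)=\sigma(u)$ and, for $k<D$,
\[
f_k(u,x)=\begin{cases}
\sigma(u), & \ell(u)=0,\\
w_k\big(u,e_{k+1}(u,\ell(u))\big)\sgn(x), & \ell(u)\ge1.
\end{cases}
\]
These functions involve only what the estimator sees, and they are the same for
both values of $b$. All children of a history share a level, so
\eqref{eq:moment} holds.

We claim that $\gamma_k(h)=\sigma(h)e_k(h,\ell(h))$. If $j(h)=0$, then
$\gamma_k(h)=\E_h[\sigma(u)]=\sigma(h)\eta(h)$. If $j(h)\ge1$, then $k<D$, and by
backward induction $\sgn\gamma_{k+1}(u)=\sigma(u)$. The flip is independent of
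$y^{(k)}$, so $\gamma_k(h)=\sigma(h)\eta(h)G_k(h,j(h))$. In both cases the claim
follows from \eqref{eq:eta}. In particular, $\gamma_0=b\,e^{(1)}(n)$, and the
links have the form stated in the theorem.

The local modulus at $u$ vanishes if $\ell(u)=0$ or $r<|\gamma_{k+1}(u)|$.
Otherwise it is at most $w_k(u,|\gamma_{k+1}(u)|)\le w_k(u,r)$. So the moduli are
dominated by $w$.

\paragraph{Information per sample.} Condition on the estimator's own randomness.
Each query is then a function of the earlier observations. The laws of the
$y^{(k)}$ do not involve the signs, and a child of a level-$0$ history merely
copies a visible sign. So a query at $h$ can carry information about $b$ only if
$\ell(h)\ge1$ and $j(h)=0$. In that case $\eta(h)\le1/2$, and one new sign is
revealed. Let $m_b$ be its mean given the observations so far, so that
$|m_b|\le1/2$.

Given those observations, the hidden signs have probabilities proportional to
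$\prod(1+\eta\sigma\sigma')$. The product is over the edges of the explored tree,
with the root sign and the visible signs held fixed. The signs on the path from
the root to $h$ therefore form a Markov chain started at $b$. Its transition from
a parent's sign $\sigma$ to a child's sign $\sigma'$ is proportional to
\[
(1+\eta\sigma\sigma')(1+t\sigma').
\]
Here $1+t\sigma'$ is proportional to the likelihood of the visible signs below
that child, so $t$ does not depend on $b$. We have $|t|<1$, because every edge
from a hidden sign to a visible one has $\eta\le1/2$. Now
$\E[\sigma'\,|\,\sigma]=(t+\eta\sigma)/(1+\eta t\sigma)$. As a function of
$\sigma\in\{-1,1\}$ this is affine, with slope
\[
\frac12\Big(\frac{t+\eta}{1+\eta t}-\frac{t-\eta}{1-\eta t}\Big)
=\frac{\eta(1-t^2)}{1-\eta^2t^2}\in[0,\eta].
\]
Multiplying the slopes along the path, including the new edge, gives
$|m_1-m_{-1}|\le2\cdot2^{-n}$.

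The Kullback--Leibler divergence is at most the $\chi^2$ divergence, so each query
contributes at most
\begin{equation}\label{eq:chi}
\frac{(m_1-m_{-1})^2}{1-m_{-1}^2}\le\frac{16}{3}\,4^{-n}.
\end{equation}
By the chain rule, the divergence between the two transcripts after
$T\le4^{n-3}$ queries is at most $1/12$. By Pinsker's inequality, their total
variation distance is at most $24^{-1/2}<1/4$.

\paragraph{Removing the hidden state.} Let $Q\ge24T^2$ be a multiple of
$2^{n+1}$, and let $\tau$ be a permutation of $\{1,\dots,Q\}$. Let $\xi^{(k)}$
contain an independent uniform label $i\in\{1,\dots,Q\}$ and, at level $0$, the
sign. Let the child keep its parent's sign exactly when
$\tau(i)\le Q(1+\eta(h))/2$. The right side is an integer, so the flip
probabilities are unchanged. For fixed $(b,\tau)$, every sign is now a function
of the history. We obtain a problem in $\mathcal C(w)$ with
$\gamma_0=b\,e^{(1)}(n)$, whose links do not depend on $(b,\tau)$.

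Choose $\tau$ uniformly at random. The pairs $(i,\tau(i))$ used by $T$ queries
are within total variation distance $T^2/Q$ of $T$ independent uniform pairs.
Indeed, the two laws agree given that neither coordinate repeats, and a repeat
has probability at most $T^2/Q$ under each. With independent pairs, the labels
are just extra randomness for the estimator, and the previous bound applies.

The transcripts for $b=1$ and $b=-1$, averaged over $\tau$, are therefore within
distance $1/4+2T^2/Q\le1/3$. Hence
$\Prob_{b=1}(\hat\gamma\le0)+\Prob_{b=-1}(\hat\gamma>0)\ge2/3$. For some
$(b,\tau)$, the error is at least $e^{(1)}(n)$ with probability at least
$1/3$. \qed

\section{Proof of Theorem~\ref{the:consistent} -- Consistency}\label{app:consistent}

(a) We show by backward induction that $e_k(h,n)\to0$ for almost every $h$, with
$\lambda=4$. This is clear for $k=D$. If it holds at depth $k+1$, then continuity
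gives $\omega_k(u,4e_{k+1}(u,n))\to0$ for almost every $u$. Since
$\omega_k\le F_k$, dominated convergence gives $G_k(h,n)\to0$ for almost every
$h$. By \eqref{eq:mono}, $e_k(h,n)$ has a limit. By \eqref{eq:rec}, this limit
equals half of itself, so it is zero. The failure probabilities $4^{-n}$ are
summable, so Theorem~\ref{the:upper} and the Borel--Cantelli lemma finish the
proof.

(b) We use a diagonal argument in the spirit of \citet{dembo94}. Let $y^{(0)}$ be
constant, and let $y^{(1)}=i\ge1$ with probability $2^{-\lceil i/2\rceil-1}$.
Given $i$, let $y^{(2)}\in\{-1,1\}$ have mean $t_i\ge0$. Set
\[
f_2=y^{(2)},\qquad f_1=(-1)^i\ind(x>0),\qquad f_0=\ind(x\ge0).
\]
For a positive sequence $(t_i)$, call this problem $P_\infty$. Let $P_m$ be the
problem in which $t_i$ is replaced by $0$ for $i>m$. In $P_\infty$ the terms of
$\gamma_1$ cancel in pairs, so $\gamma_1=0$ and $\gamma_0=1$. In $P_m$ with $m$
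odd, $\gamma_1<0$ and $\gamma_0=0$.

Suppose that a sequence of estimators is consistent for every $p$. Start with
$t_1=1/10$ and $T_0=1$. Given $t_1,\dots,t_m$, choose $T_m>T_{m-1}$ so that the
$T_m$th estimator has error below $1/2$ on $P_m$ with probability at least $0.9$.
Then set $t_{m+1}=1/(10T_m)$. All $t_i$ with $i>m$ are at most $1/(10T_m)$, so
the first $T_m$ samples under $P_m$ and $P_\infty$ can be coupled to agree with
probability at least $0.9$. On $P_\infty$, for every odd $m$, the $T_m$th
estimate is therefore below $1/2$ with probability at least $0.8$. This
contradicts consistency. \qed

\section{Proof of Theorem~\ref{the:generic} -- Generic Links}\label{app:generic}

Take $\lambda=4$. We show that
$\int e_k(h,n)\,d\nu\le2^{-n}(1+4Kn)^{D-k}$ for all $h$ and $n$, which is clear
for $k=D$. By \eqref{eq:unroll},
\[
e_k(h,n)\le2^{-n}+\sum_{j=1}^n2^{j-n}\,\E_h\big[\omega_k(u,4e_{k+1}(u,j))\big].
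\]
Neither $\gamma_{k+1}(u)$ nor $e_{k+1}(u,j)$ depends on $\theta_k$. We may
therefore integrate over $\theta_k$ first, using \eqref{eq:generic} with
$x=\gamma_{k+1}(u)$ and $r=4e_{k+1}(u,j)$. Tonelli's theorem and the induction
hypothesis give
\[
\int e_k(h,n)\,d\nu\le2^{-n}+4K\sum_{j=1}^n2^{j-n}\,2^{-j}(1+4Kn)^{D-k-1}
\le2^{-n}(1+4Kn)^{D-k}.
\]
It follows that $\sum_{n\ge1}2^nn^{-D-2}e^{(4)}(n)$ has a finite integral, and so
is finite for almost every $\theta$. For such $\theta$ we have
$e^{(4)}(n)=O(2^{-n}n^{D+2})$, and Theorem~\ref{the:upper} gives MSE
$\tilde O(1/T)$. \qed

\section{Proof of Theorem~\ref{the:conditional} -- The Value of Adaptivity}
\label{app:conditional}

\paragraph{Adaptive estimators.} By \eqref{eq:unroll}, \eqref{eq:conditional},
and backward induction, $e^{(4)}_k(h,n)\le(4K)^{D-k}2^{-n}$.
Theorem~\ref{the:upper} gives the upper bound. Theorem~\ref{the:lower} with $w=0$
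gives the lower bound.

\paragraph{Non-adaptive lower bound.} Let
$\varepsilon=\min\{1/2,(64T)^{-1/(D+2)}\}$. Let $y^{(0)},\dots,y^{(D-1)}$ be
independent Bernoulli$(\varepsilon)$ variables, and call a history \emph{hard} if
all its entries equal $1$. The root is hard. For $b\in\{-1,1\}$, let
$y^{(D)}\in\{-1,1\}$ have mean $b\varepsilon$ after a hard history and mean $0$
otherwise. Set
\[
f_D=y^{(D)},\qquad f_k(u,x)=\ind(u\text{ is hard})\sgn(x).
\]
Then $\gamma_k=b\varepsilon$ on every hard history. For $r<1$ we have
$\Prob_h(M_k\le r)\le\varepsilon\ind(r\ge\varepsilon)\le r$, so both problems lie
in the class.

The shape of the tree is independent of the samples. Each draw of $y^{(D)}$
therefore follows a hard history with probability $\varepsilon^D$. Only such
draws contribute to the Kullback--Leibler divergence, each by at most
$\frac{16}3\varepsilon^2$, as in \eqref{eq:chi}. The total is at most
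$\frac{16}3T\varepsilon^{D+2}\le1/12$. As in Appendix~\ref{app:lower}, the MSE is
at least $\varepsilon^2/3$ for one value of $b$.

\paragraph{Non-adaptive upper bound.} This is a standard multilevel construction
\citep{giles08}. We claim that, for each $k$ and $n$, some non-adaptive estimator
of $\gamma_k(h)$ has error at most $2^{-n}$ except with probability $2^{-n}$, at
cost $\tilde O(2^{(D-k+2)n})$, uniformly in $h$. For $k=D$ this is Hoeffding's
inequality.

For $k<D$, draw a child $u$ and set $Z_0=0$. For $j\ge1$, let $Z_j$ be
$f_k(u,\cdot)$ evaluated at the estimate of $\gamma_{k+1}(u)$ with accuracy
$2^{-j}$, projected onto $[-1,1]^d$. The distance from $Z_j$ to
$f_k(u,\gamma_{k+1}(u))$ is always at most $2$. Except with probability $2^{-j}$,
it is at most $2\omega_k(u,2^{-j})$. By \eqref{eq:conditional}, its first two
moments are $O(2^{-j})$.

For each $j=1,\dots,m$, average $m2^{2m-j}$ independent copies of $Z_j-Z_{j-1}$,
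and add these averages. Each coordinate has bias $O(2^{-m})$ and variance
$O(4^{-m})$. The cost is
\[
\sum_{j=1}^m m2^{2m-j}\,\tilde O\big(2^{(D-k+1)j}\big)=\tilde O\big(2^{(D-k+2)m}\big).
\]
Taking $m=n+O(1)$ and the coordinatewise median of $O(n)$ repetitions proves the
claim. At $k=0$, the sum of averages has MSE $O(4^{-m})$ at cost
$\tilde O(2^{(D+2)m})$, which is the stated rate. \qed

\section{Proof of Theorem~\ref{the:critical} -- The Critical Depth}\label{app:critical}

\paragraph{Upper bound.} Take $\lambda=4$ and fix $n\ge1$. Define
\[
H_k=\min\{2^n,\max\{1,4L_k\}\},\qquad X_D=2^{-n},\qquad
X_k(h)=\E_h\big[\min\{1,H_k(u)X_{k+1}(u)\}\big].
\]
Since $H_k\ge1$, every $X_k$ is at least $2^{-n}$. We claim that
$e_k(h,j)\le2^{n-j}X_k(h)$ for $0\le j\le n$. This holds for $k=D$. If it holds
at depth $k+1$, then for $1\le j\le n$,
\[
\omega_k(u,4e_{k+1}(u,j))\le2^{n-j}\min\{1,4L_kX_{k+1}\}
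\le2^{n-j}\min\{1,H_kX_{k+1}\},
\]
where the last step uses $2^nX_{k+1}\ge1$. Thus $G_k(h,j)\le2^{n-j}X_k(h)$, and
this is also true for $j=0$. The claim follows from \eqref{eq:unroll}. In
particular, $e^{(4)}(n)\le X_0$.

Write $\norm{X}_s=(\E X^s)^{1/s}$ under the joint law. By \eqref{eq:tail},
\[
\E[H_k^\alpha]\le1+\int_1^{2^n}\alpha t^{\alpha-1}K(4/t)^\alpha\,dt=O(n),
\]
so $\norm{H_k}_\alpha\le A$ for some $A=O(n^{1/\alpha})$. We use H\"older's
inequality in the form $\norm{HX}_s\le\norm H_\alpha\norm X_{s'}$, where
$1/s=1/\alpha+1/s'$. It is valid for all positive exponents. Conditional
expectation is a contraction for exponents at least $1$, so
\[
\norm{X_{D-i}}_{\alpha/i}\le A^i2^{-n}\qquad(0\le i\le\min\{D,\lfloor\alpha\rfloor\}),
\]
where $\alpha/0=\infty$. If $D\le\alpha$, this gives $X_0\le A^D2^{-n}$.

If $D>\alpha$, then $D\ge q$. Using $\min\{1,z\}\le z^s$ for $0<s\le1$, followed
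by H\"older's inequality, we get
\begin{align*}
\E X_{D-q}&\le\E\big[(H_{D-q}X_{D-q+1})^{\alpha/q}\big]\le(A^q2^{-n})^{\alpha/q},\\
\E X_k&\le\E\big[(H_kX_{k+1})^{\alpha/(\alpha+1)}\big]
\le(A\,\E X_{k+1})^{\alpha/(\alpha+1)}\qquad(k<D-q).
\end{align*}
The second line parallels the comparison inequalities of \citet{audibert07}.
Combining the two lines gives $X_0=\tilde O(2^{-\kappa n})$. In either case,
Theorem~\ref{the:upper} gives MSE $\tilde O(T^{-\kappa})$.

\paragraph{Lower bound.} If $D\le\alpha$, apply Theorem~\ref{the:lower} with
$w=0$. Otherwise let $n=qs$, where $s$ is the least positive integer with
$4^{qs-3}\ge T$. Put $k_0=D-q$ and $\mu_{-1}=1$, and define
\[
\mu_k=2^{-s\alpha}\quad(k_0\le k<D),\qquad
\mu_{k-1}=\mu_k^{\alpha/(\alpha+1)}\quad(1\le k\le k_0).
\]
For $k<D$, let the $y^{(k)}$ be independent Bernoulli$(\mu_k/\mu_{k-1})$
variables, and let $y^{(D)}$ be constant. Call a history hard if all its entries
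equal $1$, so that $y^{(0:k)}$ is hard with probability $\mu_k$. Consider the
profile
\[
w_k(u,r)=\ind\big(u\text{ is hard and }r\ge\mu_k^{1/\alpha}\big).
\]
Theorem~\ref{the:lower} then produces a threshold problem whose $k$th link is
nonconstant only if $u$ is hard and $M_k(u)\ge\mu_k^{1/\alpha}$. Hence
$\Prob(M_k\le r)\le r^\alpha$, and the problem lies in the class.

It remains to bound $e=e^{(1)}$ from below on hard histories, where we omit the
argument $h$. For $k<D$ and $j\ge1$, the recursion gives
\begin{equation}\label{eq:step}
e_{k+1}(j)\ge\mu_k^{1/\alpha}\quad\Longrightarrow\quad e_k(j)\ge\mu_k/\mu_{k-1}.
\end{equation}
For $k_0<k<D$, this says that $e_{k+1}(j)\ge2^{-s}$ implies $e_k(j)=1$, and hence
$e_k(j+s)\ge2^{-s}$ by \eqref{eq:mono}. Starting from $e_D(s)=2^{-s}$ and applying
this $q-1$ times gives
\[
e_{k_0+1}(n)\ge2^{-s}=\mu_{k_0}^{1/\alpha}.
\]
For $1\le k\le k_0$ we have $\mu_k/\mu_{k-1}=\mu_{k-1}^{1/\alpha}$. So
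\eqref{eq:step} with $j=n$ applies successively at $k=k_0,\dots,0$, and yields
\[
e^{(1)}(n)\ge\mu_0=2^{-s\alpha(\alpha/(\alpha+1))^{D-q}}=2^{-\kappa n}.
\]
Since $4^n=O(T)$, Theorem~\ref{the:lower} gives an MSE of at least
$4^{-\kappa n}/3=\Omega(T^{-\kappa})$. \qed

\end{document}
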